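\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{claim}[thm]{Claim}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newcommand{\FDR}{\mathit{FDR}}
\newcommand{\hatm}{\hat m_0}
\newcommand{\vecp}{\vec p}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{FDR control with arbitrary estimators\\ and the exact price of nonmonotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive procedures for controlling the False Discovery Rate (FDR) insert an
estimate of $m_0$, the number of true null hypotheses, into the procedure of
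Benjamini and Hochberg. The general finite-sample bounds known for them require
the estimator to be monotonic in the $p$-values, or to ignore the values of
those that may be rejected. We remove this requirement. There are two main
results. (i)~When the null $p$-values are independent and the alternatives have
nonincreasing densities, every symmetric estimator satisfies
$\FDR\le A\,\Lambda(\delta)$. Here $A$ extends the classical leave-one-out
bound, $\delta\in[0,1]$ measures the failure of monotonicity, and
$\Lambda\in[1,e]$ solves $\Lambda\log\Lambda-\Lambda+1=\delta$. If the
alternatives may depend on one another, this factor is optimal for every
$\delta$. For unrestricted alternatives we prove $\FDR\le eA\log(e/A)$, and the
logarithm is necessary. (ii)~We give necessary and sufficient conditions on a
common alternative density for a more stringent procedure always to have a
smaller FDR, and extend sufficiency to heterogeneous and to certain dependent
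$p$-values. As an application, any symmetric conservative estimator with bounded
differences controls the FDR after a correction of order $\sqrt m$, for $m$
independent tests with nonincreasing alternative densities. For two-sided
Gaussian tests we obtain a procedure that is valid for every $m$ and reaches the
oracle level in the limit, which no monotonic estimator meeting the classical
criterion does.

\medskip\noindent\emph{Keywords:} False Discovery Rate, adaptive BH,
monotonicity, sharp bounds.
\end{abstract}

\section{Introduction.}\label{sec:intro}

A study that compares two groups of subjects gene by gene performs thousands of
tests at once, and some of its small $p$-values will be accidents. The
investigator wants as long a list of discoveries as possible, together with a
guarantee that such accidents make up only a small part of it.

Let $\vecp=(p_1,\ldots,p_m)$ be the $p$-values of $m$ hypotheses. Write $\cH_0$
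for the set of true null hypotheses and $\cH_1$ for the set of alternatives, of
sizes $m_0\ge1$ and $m_1$. If a procedure makes $R$ rejections, $V$ of them in
$\cH_0$, its False Discovery Rate is
\[
\FDR=E[V/R^+],\qquad R^+=\max(R,1).
\]
The step-up procedures considered here are specified by one number, the
\emph{slope} $a>0$:
\begin{enumerate}
\item Arrange the $p$-values as $p_{(1)}\le\cdots\le p_{(m)}$.
\item Find the largest $k$ with $p_{(k)}\le ka$, and reject the hypotheses with
the $k$ smallest $p$-values. If there is no such $k$, reject nothing.
\end{enumerate}
Benjamini and Hochberg (1995) (BH) took $a=q/m$ and proved $\FDR\le qm_0/m$ for
independent tests. An \emph{oracle} who knew $m_0$ could take $a=q/m_0$ and still
have $\FDR\le q$. An \emph{adaptive} procedure imitates the oracle by taking
$a=q/\hatm$, where $\hatm=\hatm(\vecp)$ is an estimator. What is asked of $\hatm$
depends on the goal.
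\begin{enumerate}
\item For \emph{estimation} of the FDR one usually asks only that $\hatm$ be
conservative, $E[\hatm]\ge m_0$ [Storey (2002), Pounds and Cheng (2006)].
\item For \emph{control} of the FDR the basic tool is the bound
\begin{equation}\label{eq:classical}
\FDR\le q\sum_{i\in\cH_0}E\biggl[\frac1{\hatm(\vecp_{i\to0})}\biggr],
\end{equation}
where $\vecp_{i\to u}$ denotes $\vecp$ with $p_i$ replaced by $u$. It holds under
independence when $\hatm$ is nondecreasing in each $p$-value. Versions of it are
due to Benjamini, Krieger and Yekutieli (2006), Sarkar (2008), Blanchard and
Roquain (2009, Theorem~11) and Zeisel, Zuk and Domany (2011, Theorem~2.3). We
refer to the last paper as ZZD.
\end{enumerate}

Later work has widened the use of (\ref{eq:classical}). Meah and D\"ohler (2026)
bound its right side for a large class of monotonic estimators. Monotonicity can
be traded for a \emph{cap}: only $p$-values below some $\lambda$ may be rejected,
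and the estimator must ignore their values [Heesen and Janssen (2016)]. Gao and
Roquain (2026, Theorem~3.1) treat the monotonic and the capped cases together,
and also construct a data-driven cap. Ignatiadis, Wang and Ramdas (2026) gain
power by using a separate leave-one-out estimate for each hypothesis, and they
too handle nonmonotonic estimators through a cap. More general data-driven levels
can be accommodated by changing the rejection rule and randomizing [Fithian and
Lei (2022), Gao (2026)]. We know of no bound of the type (\ref{eq:classical}) for
the plain adaptive procedure with a general estimator. This matters, because
estimators that use the shape of the whole histogram, such as that of Jin (2008),
are not monotonic.

We prove such a bound in Section~\ref{sec:control}. It reduces to
(\ref{eq:classical}) in both known cases, under the same assumptions. For other
symmetric estimators it loses a factor between $1$ and $e$, provided that
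alternative $p$-values tend to precede null ones in a sense made precise below.
Section~\ref{sec:procedures} uses the bound to turn estimators that were suitable
for estimation into procedures with proved control. The proof rests on a
comparison between nested procedures, the subject of the second theorem of ZZD.
Section~\ref{sec:monotone} extends that theorem and supplies converses.
Section~\ref{sec:sharp} shows that the factor is optimal and that the ordering
assumption cannot be dropped. The proofs of the theorems and claims are in
Supplements A--D.

\section{Preliminaries and theorems on control.}\label{sec:control}

We begin with the procedure and with the two quantities in which its FDR will be
bounded.

\begin{definition}
An \emph{estimator} is a Borel function $\hatm:[0,1]^m\to(0,\infty)$. It is
\emph{symmetric} if it is invariant under permutations of the $p$-values, and
\emph{monotonic} if it is nondecreasing in each of them.
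\end{definition}

\begin{definition}\label{def:proc}
Fix a level $q>0$ and a cap $\lambda\in(0,1]$. Put $a(\vecp)=q/\hatm(\vecp)$ and
$\gamma_k=\min(\lambda,ka(\vecp))$. The \emph{adaptive step-up procedure} rejects
the hypotheses with the $R=\max\{k:p_{(k)}\le\gamma_k\}$ smallest $p$-values,
where $\max\emptyset=0$. The \emph{step-down} procedure uses
$R=\max\{k:p_{(l)}\le\gamma_l\text{ for all }l\le k\}$. Unless a cap is
mentioned, $\lambda=1$.
\end{definition}

\begin{definition}\label{def:AD}
For $i\in\cH_0$ let $a_i(u)=a(\vecp_{i\to u})$, and set
\[
a_i^+=\sup_{0\le u\le\lambda}a_i(u),\qquad
C_i=\{b:\ a_i(u)\le b<a_i(v)\text{ for some }0\le u<v\le\lambda\}.
\]
With $|\cdot|$ denoting Lebesgue measure, define
\[
A=\sum_{i\in\cH_0}E[a_i^+],\qquad D=\sum_{i\in\cH_0}E|C_i|.
\]
\end{definition}

Thus $C_i$ is the set of slopes that are crossed \emph{upward} as $p_i$ grows.
Its measure is at most the range of $a_i$, so $0\le D\le A$. If $\hatm$ is
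monotonic, or ignores the values of the $p$-values in $[0,\lambda]$, then $D=0$
and $A$ is the right side of (\ref{eq:classical}). (The expectations are well
defined, since projections of Borel sets are universally measurable.)

We use two assumptions. Write $\vecp^{\,ij}$ for $\vecp$ with coordinates $i$ and
$j$ exchanged.
\begin{itemize}
\item[(I)] \emph{Independence.} Each null $p_i$ is independent of the vector
$\vecp_{-i}$ of the other $p$-values, and $\Pr(p_i\le t)\le t$ for all $t\ge0$.
\item[(O)] \emph{Ordering.} For all $i\in\cH_0$, $j\in\cH_1$ and Borel sets
$B\subset\{x:x_i<x_j\}$, we have $\Pr(\vecp\in B)\le\Pr(\vecp^{\,ij}\in B)$.
\end{itemize}
If $\vecp$ has a density $f$, then (O) says that $f(x)\le f(x^{ij})$ when
$x_i<x_j$. This is an arrangement condition of the kind studied by Hollander,
Proschan and Sethuraman (1977), and used in multiple testing by Rosset et al.\
(2022). Both assumptions hold for independent $p$-values whose densities are
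nondecreasing for the nulls and nonincreasing for the alternatives. These
densities may differ from test to test. Both also hold when the nulls are i.i.d.\
uniform and independent of the alternatives, and the joint density of the
alternatives is nonincreasing in each coordinate.

For $0\le\delta\le1$ let $\Lambda(\delta)$ be the unique solution in $[1,e]$ of
\begin{equation}\label{eq:Lambda}
\Lambda\log\Lambda-\Lambda+1=\delta.
\end{equation}
It increases continuously from $\Lambda(0)=1$ to $\Lambda(1)=e$. Our main result
is the following.

\begin{thm}\label{thm:main}
Assume \textup{(I)} and $A<\infty$. If $\hatm$ is any symmetric estimator and
\textup{(O)} holds, then the adaptive step-up procedure, with any cap, satisfies
\begin{equation}\label{eq:main}
\FDR\ \le\ A\,\Lambda(D/A)\ \le\ \min\bigl\{eA,\ A+\sqrt{2AD}+D/3\bigr\}.
\end{equation}
If $D=0$, then $\FDR\le A$ holds without symmetry and without \textup{(O)}.
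\end{thm}

The last sentence contains Theorem~2.3 of ZZD, whose estimator with $p_i$ omitted
is by assumption at most $\hatm(\vecp_{i\to0})$. It also contains both parts of
Theorem~3.1 of Gao and Roquain (2026) in the independent setting. The new content
is the case $D>0$. As in (\ref{eq:classical}), only the estimator has to be
analyzed, and not the ratio $V/R^+$.

The proof rounds the slope up to a geometric grid. By the results of
Section~\ref{sec:monotone}, this cannot lower the FDR. After rounding, each grid
point in $C_i$ adds at most its own value to the contribution of hypothesis $i$.
We then average over a random shift of the grid. This last device is borrowed
from the analysis of online bidding, where it also produces the constant $e$
[see Chrobak et al.\ (2008)]. The rounding occurs only in the proof, and the
procedure is neither changed nor randomized.

The same argument gives a bound, still free of $m$, when nothing is assumed about
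the alternatives.

\begin{thm}\label{thm:free}
Assume \textup{(I)} only, let $\hatm$ be any estimator, and take $\lambda=1$ in
Definition~\ref{def:AD}. Put $w(b)=\max\{0,-\log(m_0b)\}$ and
\[
A_*=\sum_{i\in\cH_0}E\int_0^{a_i^+}w(b)\,db,\qquad
D_*=\sum_{i\in\cH_0}E\int_{C_i}w(b)\,db.
\]
Every procedure whose rejected $p$-values are all at most $qR/\hatm$ satisfies
$\FDR\le A_*\Lambda(D_*/A_*)$. If $A\le1$, then $A_*\le A\log(e/A)$, and hence
$\FDR\le eA\log(e/A)$.
\end{thm}

This covers the step-up and the step-down procedures. For a constant estimator it
gives $\FDR\le A\log(e/A)$, which Su (2018) proved under weaker dependence
assumptions. Our proof uses Su's reduction to a test on the null $p$-values
alone.

\section{The proposed procedures.}\label{sec:procedures}

We give two applications of Theorem~\ref{thm:main}. The first is a general
correction. The second is a specific procedure whose limiting level is out of
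reach of (\ref{eq:classical}) for monotonic estimators.

\subsection{Correcting a conservative estimator.}

Say that a real Borel function $\hatm'$ of $\vecp$ has \emph{influence at most}
$c$ if changing one $p$-value never changes it by more than $c$. Choose a floor
$s>0$, put $\sigma=c\sqrt m/2$ and $\theta=1+\sigma/s$, and define
\begin{equation}\label{eq:corrected}
\hatm=\max(s,\hatm')+\kappa,\qquad
\kappa=\sqrt{2c\theta^3m}+\frac{\sigma^2}s+c\Bigl(1+\frac{\theta^2}3\Bigr).
\end{equation}

\begin{claim}\label{claim:correction}
Let the $p$-values be independent and satisfy \textup{(I)} and \textup{(O)}. Let
$\hatm'$ be symmetric, with influence at most $c$ and $E[\hatm']\ge m_0$. Then the
adaptive step-up procedure with the estimator \textup{(\ref{eq:corrected})} has
$\FDR\le q$.
\end{claim}

For fixed $c$ and $s=m^{3/4}$ the correction is $\kappa=(1+o(1))\sqrt{2cm}$.
Example~\ref{ex:root} shows that its order cannot be reduced. The claim applies,
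for instance, to $\sum_ig(p_i)$ for any bounded $g$ whose mean is at least $1$
under each null and at least $0$ under each alternative. The function $g$ may
oscillate and change sign.

\subsection{A Fourier procedure for two-sided tests.}

Let $Z_i\sim N(\mu_i,1)$ be independent, and test $\mu_i=0$ by
$p_i=2\Phi(-|Z_i|)$. The density of $p_i$ at the point $2\Phi(-|z|)$ is
$e^{-\mu_i^2/2}\cosh(\mu_iz)$. It is nonincreasing in the $p$-value, so (O) holds.
It is also bounded below by $e^{-\mu_i^2/2}$, so a fraction of the alternatives
looks exactly uniform. This is a familiar source of bias in estimating $m_0$
[Genovese and Wasserman (2004)]. Jin (2008) removed the bias by means of
\[
\hatm'=\sum_{i=1}^mg_t(Z_i),\qquad
g_t(z)=\int_{-1}^1(1-|x|)\,e^{t^2x^2/2}\cos(txz)\,dx,
\]
and Chen (2014) studied the asymptotic use of such estimators in multiple
testing. Since $g_t$ is even, $\hatm'$ is a function of $\vecp$ (a zero $p$-value
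contributes $0$). Its influence is at most $2e^{t^2/2}$. The \emph{Fourier
procedure} is the adaptive step-up procedure with the estimator
(\ref{eq:corrected}), where
\[
t^2=\tfrac12\log m,\qquad c=2m^{1/4},\qquad s=m^{3/4}.
\]

We compare it with symmetric monotonic estimators that meet the \emph{classical
criterion}: the right side of (\ref{eq:classical}) is at most $q$, for every
$m_0$, when the nulls are i.i.d.\ uniform and the alternative $p$-values are $0$.
This criterion is necessary if (\ref{eq:classical}) is to give control for all
alternatives. The estimator of Storey, Taylor and Siegmund (2004) and the IBHlog
estimator of ZZD meet it.

\begin{claim}\label{claim:fourier}
The Fourier procedure has $\FDR\le q$ for every $m$ and all means. Suppose further
that all nonzero means equal a fixed $\mu$, and that $m_0/m\to\pi_0\in(q,1)$ as
$m\to\infty$.

\textup{(a)} For the Fourier procedure, $\hatm/m_0\to1$ in probability and
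$\FDR\to q$.

\textup{(b)} For any sequence of symmetric monotonic estimators meeting the
classical criterion,
\[
\limsup\FDR\le\limsup A\le\frac{q\pi_0}{\pi_0+(1-\pi_0)e^{-\mu^2/2}}<q.
\]
\end{claim}

By (a), for each $\eps>0$ the Fourier procedure makes all the discoveries of the
oracle at level $(1-\eps)q$, with probability tending to one. By (b), for
$\pi_0=1/2$ and $\mu=1$, the mean slope of a classical procedure is in the limit
at most $63\%$ of the oracle's. The convergence in (a) is slow, since our bound on
the relative bias is of order $1/\log m$. The constants above were chosen for
simplicity.

\section{When is the FDR monotonic?}\label{sec:monotone}

If one procedure always rejects a subset of what another rejects, does it have the
smaller FDR? Theorem~4.1 of ZZD says that it does when the $p$-values are
independent, the nulls are uniform, and the alternatives have a common
differentiable nonincreasing density. They also showed by example that
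alternatives stochastically smaller than uniform are not enough. We now locate the
boundary, which turns out to depend on the class of procedures.

\begin{definition}
A \emph{threshold procedure} is a Borel map from $\vecp$ to a rejection set
$\cR(\vecp)$ that commutes with permutations of the hypotheses, and for which
$i\in\cR$ and $p_j\le p_i$ imply $j\in\cR$. It is \emph{stable} if lowering a
rejected $p$-value never changes $\cR$.
\end{definition}

The procedures of Definition~\ref{def:proc} are threshold procedures when $\hatm$
is symmetric. Step-up and step-down procedures with fixed critical values
$\gamma_1\le\cdots\le\gamma_m$ are stable threshold procedures.

\begin{thm}\label{thm:monotone}
Let $\cR_1$ and $\cR_2$ be threshold procedures with
$\cR_1(\vecp)\subset\cR_2(\vecp)$ for all $\vecp$. Then $\FDR_1\le\FDR_2$ in each
of the following cases:

\textup{(a)} Condition \textup{(O)} holds. No independence is needed.

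\textup{(b)} Both procedures are stable, the $p$-values are independent, the nulls
are uniform, and each alternative has a distribution function $F_j$ with
$F_j(t)/t$ nonincreasing on $(0,1]$.
\end{thm}

Part (a) includes one-sided tests of $\mu_i\le0$ for equicorrelated Gaussian
statistics with unit variances and any correlation $\rho\in(-1/(m-1),1)$. Indeed,
their joint density is a symmetric function times
$\exp\{\sum_k\mu_kz_k/(1-\rho)\}$, which gives (O). Combining (a) with
Theorem~\ref{thm:main} yields the following.

\begin{corollary}
Assume \textup{(I)} and \textup{(O)}, and let $\hatm$ be symmetric. Then
\textup{(\ref{eq:main})} holds for every threshold procedure whose rejections are
among those of the adaptive step-up procedure. In particular it holds for the
step-down procedure.
\end{corollary}

For independent tests with a common alternative density, neither condition of
Theorem~\ref{thm:monotone} can be weakened, whatever the number of hypotheses.

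\begin{thm}\label{thm:converse}
Fix $1\le m_0<m$. Let the $p$-values be independent, with uniform nulls and with
alternatives of common density $f$ and distribution function $F$.

\textup{(a)} The FDR is ordered for all nested pairs of threshold procedures if
and only if $f$ is almost everywhere equal to a nonincreasing function.

\textup{(b)} The FDR is ordered for all nested pairs of step-up procedures with
fixed critical values if and only if $F(t)/t$ is nonincreasing on $(0,1]$.
\end{thm}

The second condition is strictly weaker, as $F(t)=\min\{2t,\max(1/2,t)\}$ shows.
Its role is familiar for fixed cutoffs in the two-group mixture model [see Cao,
Sun and Kosorok (2013)], whereas here the cutoffs depend on the data. Related to
part (a) is the observation that, under a monotonicity assumption, the last
rejection is the one most likely to be null [Xiang, Soloff and Fithian (2025)].

\section{Can the bounds be improved?}\label{sec:sharp}

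The factor $\Lambda$ arises from a rounding argument, and one might suspect that
it is an artifact of the proof. It is not.

\begin{thm}\label{thm:sharp}
For every $\delta\in[0,1]$ there is a sequence of distributions satisfying
\textup{(I)} and \textup{(O)}, and of symmetric estimators, along which
$D/A\to\delta$ and $\FDR/A\to\Lambda(\delta)$.
\end{thm}

In particular the constant $e$ in (\ref{eq:main}) cannot be lowered. In this
construction the alternatives depend on one another and $A\to0$. The next example
has independent $p$-values and an FDR of any prescribed size. It shows that the
term $\sqrt{2AD}$ is still exact to first order as $D/A\to0$.

\begin{example}\label{ex:simes}
Let all $m$ $p$-values, null or not, be i.i.d.\ uniform, and let
$m_0/m\to\pi_0>0$. The statistic $Y=\min_kmp_{(k)}/k$ is uniform on $[0,1]$
[Simes (1986)]. Take the slope $a=\max(Y,\beta)/m$ with $0<\beta<1$. Some
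hypothesis is always rejected, so $\FDR=m_0/m$ by exchangeability.

The function $a_i$ is nondecreasing and $a_i(0)=\beta/m$. At $u=1$ the statistic
$Y$ becomes $\min\{1,mY'/(m-1)\}$ with $Y'$ uniform. Hence
$A\to\pi_0(1+\beta^2)/2$ and $D=A-\beta m_0/m\to\pi_0(1-\beta)^2/2$. Writing
$\delta$ for the limit of $D/A$, we obtain
\[
\frac{\FDR}A\to\frac2{1+\beta^2}=1+\sqrt{2\delta-\delta^2},
\]
to be compared with $\Lambda(\delta)\le1+\sqrt{2\delta}+\delta/3$.
\end{example}

Without (O), even an estimator that is almost constant and never underestimates
$m_0$ can lose control of the FDR.

\begin{example}\label{ex:log}
Let $q\le1/2$, $m_0=1$ and $m=\lfloor1/q\rfloor$, and choose
$q/(1+\eps)\le b_1<\cdots<b_m=q$. The null $p_1$ is uniform, and the alternatives
are the constants $p_k=kb_k$, $2\le k\le m$. Let $K$ be the least $k$ with
$p_{(k)}\le kb_k$, or $m$ if there is none, and put $\hatm=q/b_K$. This estimator
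is symmetric, and
\[
m_0\le\hatm\le(1+\eps)m_0,\qquad A\le q,\qquad D\le\eps q.
\]
Set $b_0=0$. If $(k-1)b_{k-1}<p_1\le kb_k$, then $K=k$. Moreover
$p_{(l)}=lb_l>lb_k$ for $l>k$, so exactly $k$ hypotheses are rejected, the null
among them. Each of these intervals for $p_1$ has length at least $b_1$, so
\[
\FDR\ge\frac q{1+\eps}\sum_{k=1}^m\frac1k\ge\frac{q\log(1/q)}{1+\eps}.
\]
As $\eps\to0$ we have $D_*\to0$, so the upper bound of Theorem~\ref{thm:free} is
at most $q\log(e/q)$ in the limit. For $q=0.05$ the FDR then lies between $0.179$
and $0.200$.

Stochastic ordering does not repair this. Take $m=\lfloor q^{-1/3}\rfloor$
instead, and replace each alternative by its minimum with an independent uniform
variable. With probability at least $1-q^{1/3}$ no alternative changes, so the
FDR is still of order $q\log(1/q)$ as $q\to0$.
\end{example}

Finally, the correction in Claim~\ref{claim:correction} must have order
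$\sqrt m$.

\begin{example}\label{ex:root}
Fix $q<1$, let all $p$-values be i.i.d.\ uniform, and let
$m_0=\lfloor qm\rfloor+1$. The one-sided Kolmogorov--Smirnov statistic
$\Delta=\max_k(k-mp_{(k)})\ge0$ has influence at most $1$. Put
$\hatm=q(m+\Delta)$. At a maximizing $k$ we have
$p_{(k)}=(k-\Delta)/m\le k/(m+\Delta)$. Thus there is always a rejection, and
$\FDR=m_0/m>q$.

By Smirnov's limit $\Pr(\Delta>x\sqrt m)\to e^{-2x^2}$ and Fatou's lemma,
$\liminf E[\Delta]/\sqrt m\ge\sqrt{\pi/8}>0.6$. For large $m$, therefore,
$\hatm'=\hatm-0.6q\sqrt m$ satisfies the hypotheses of
Claim~\ref{claim:correction} with $c=q$. With any floor $s=o(m)$, the correction
$0.6c\sqrt m$ in place of $\kappa$ fails to give control.
\end{example}

\section{Discussion.}

Monotonicity of the estimator has been a standing hypothesis in the theory of
uncapped adaptive BH procedures. We have determined what is lost without it. Under
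the ordering condition (O), the leave-one-out bound survives up to the factor
$\Lambda(D/A)$. This factor is optimal, never exceeds $e$, and is close to one for
estimators that no single $p$-value can move much. Without the ordering condition
a factor of order $\log(1/q)$ can be lost, however small the departure from
monotonicity. The two questions raised by ZZD are therefore linked: monotonicity
of the FDR is what allows one to give up monotonicity of the estimator.

Some questions remain. If the alternatives are required to be independent of one
another, we know only that the best constant in $\FDR\le\text{const}\cdot A$ lies
between $2$ (Example~\ref{ex:simes}) and $e$. Our bounds on control assume
independent nulls, although Theorem~\ref{thm:monotone}(a) does not. We have not
studied the Fourier procedure numerically, and we claim an advantage for it only
in the limit of many tests.

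\appendix
\renewcommand{\thesection}{Supplement \Alph{section}:}
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proofs of the theorems on control.}

We use Theorem~\ref{thm:monotone}(a), whose proof in Supplement~C does not depend
on this supplement. First we record that
\begin{equation}\label{eq:var}
\Lambda(\delta)=\inf_{h>0}\frac{e^h-1+\delta}h\le1+\sqrt{2\delta}+\frac\delta3.
\end{equation}
This is clear for $\delta=0$. For $\delta>0$, differentiation shows that the
infimum is attained where $he^h-e^h+1=\delta$, and that it equals $e^h$ there.
This is (\ref{eq:Lambda}). For the inequality, use
$e^h-1\le h+h^2/\{2(1-h/3)\}$, valid for $0<h<3$, with $1/h=1/3+1/\sqrt{2\delta}$.

For $h>0$ and $\xi\in[0,1]$ let $G=\{e^{h(k+\xi)}:k\in\mathbb Z\}$. Write
$\lceil b\rceil_G$ for the least point of $G$ that is at least $b$.

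\begin{lemma}\label{lem:round}
Assume \textup{(I)}, and let $a:[0,1]^m\to(0,\infty)$ be any Borel slope. Let
$\FDR_{h,\xi}$ be the FDR of the step-up procedure with slope
$\lceil a(\vecp)\rceil_G$ and cap $\lambda$. Then
\[
\int_0^1\FDR_{h,\xi}\,d\xi\le\frac{(e^h-1)A+D}h.
\]
\end{lemma}

\begin{proof}
Fix $\xi$, an index $i\in\cH_0$ and the value of $\vecp_{-i}$. Let $P_i$ be the
law of $p_i$. For $g\in G$ let $r(g)$ be the number of rejections made on
$\vecp_{i\to0}$ with the constant slope $g$ and cap $\lambda$. Then $r(g)\ge1$,
and $r$ is nondecreasing.

With slope $g$, the number of rejections $R$ is the largest $k$ such that at least
$k$ of the $p$-values are at most $\min(\lambda,kg)$. If hypothesis $i$ is
rejected, moving $p_i$ to $0$ changes none of these counts for $k\ge R$. Hence
$R=r(g)$ and $p_i\le\min(\lambda,gr(g))$. Define the disjoint sets
\[
B_g=\{u\le\min(\lambda,gr(g)):\ \lceil a_i(u)\rceil_G=g\}.
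\]
By (I), the rounded procedure satisfies
\begin{equation}\label{eq:sum}
E\biggl[\frac{\one\{i\text{ is rejected}\}}{R^+}\Bigm|\vecp_{-i}\biggr]
\le\sum_{g\in G}\frac{P_i(B_g)}{r(g)}.
\end{equation}
The term with index $g$ is at most $g$. We use this bound when $g\in C_i$.

Now let $g\notin C_i$ with $B_g$ nonempty, and pick $u\in B_g$. If $v\in B_{g'}$
for some $g'>g$, then $a_i(u)\le g<a_i(v)$. Since $g\notin C_i$, this forces
$v<u$. Thus all the sets $B_{g'}$ with $g'\ge g$ lie in $[0,gr(g)]$, and
\[
\sum_{g'\ge g}\frac{P_i(B_{g'})}{r(g')}\le\frac{\Pr(p_i\le gr(g))}{r(g)}
\le g\le\lceil a_i^+\rceil_G.
\]
Apply this to the smallest index in any finite collection of nonzero terms with
indices outside $C_i$. It follows that all such terms together sum to at most
$\lceil a_i^+\rceil_G$. So (\ref{eq:sum}) is at most
\[
\lceil a_i^+\rceil_G+\sum_{g\in G\cap C_i}g.
\]
For uniform $\xi$, the variable $\log(\lceil b\rceil_G/b)$ is uniform on $[0,h]$.
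Hence the first term has mean $a_i^+(e^h-1)/h$. The second has mean
$\int_{\mathbb R}e^{hx}\one\{e^{hx}\in C_i\}\,dx=|C_i|/h$. Take expectations over
$\vecp_{-i}$ and sum over $i\in\cH_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\hatm$ is symmetric, the procedures with slopes $a$ and $\lceil a\rceil_G$ are
nested threshold procedures. Under (O), Theorem~\ref{thm:monotone}(a) gives
$\FDR\le\FDR_{h,\xi}$ for all $h$ and $\xi$. Lemma~\ref{lem:round} and
(\ref{eq:var}) now give (\ref{eq:main}).

Suppose instead that $D=0$. For fixed $\vecp$, the rejection set is a
right-continuous step function of the slope. Since
$a\le\lceil a\rceil_G\le ae^h$, bounded convergence gives
$\int_0^1\FDR_{h,\xi}\,d\xi\to\FDR$ as $h\to0$. The bound in the lemma tends
to~$A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Fix $z\in(0,1)$ and put $a^z=\min(a/z,1/m_0)$. Consider the step-up procedure with
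slope $a^z$, applied to the $m_0$ null $p$-values only. If $V/R^+>z$, it rejects
something. This is trivial when $a^z=1/m_0$. Otherwise it holds because the $V$th
smallest null $p$-value is at most $aR\le Va/z$. Rounding $a^z$ upward preserves
this rejection.

Condition on the alternative $p$-values, which leaves the law of the nulls
unchanged, and apply Lemma~\ref{lem:round} to the nulls with slope $a^z$. In this
problem every hypothesis is null, so the FDR is the probability of a rejection.
For the slope $a^z$, the quantities $a_i^+$ and $|C_i|$ become
$|(0,a_i^+)\cap(0,z/m_0)|/z$ and $|C_i\cap(0,z/m_0)|/z$. Therefore
\[
\Pr\Bigl(\frac V{R^+}>z\Bigr)\le\frac1{hz}\sum_{i\in\cH_0}
E\Bigl[(e^h-1)\bigl|(0,a_i^+)\cap(0,z/m_0)\bigr|
+\bigl|C_i\cap(0,z/m_0)\bigr|\Bigr].
\]
Integrate over $z$, using $\int_0^1z^{-1}\one\{b<z/m_0\}\,dz=w(b)$. This gives
$\FDR\le\{(e^h-1)A_*+D_*\}/h$, and (\ref{eq:var}) applies.

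Finally, $\int_0^bw=\psi(m_0b)/m_0$, where $\psi(x)=x\log(e/x)$ for $x\le1$ and
$\psi(x)=1$ for $x>1$. The function $\psi$ is concave, so Jensen's inequality
gives $A_*\le\psi(A)$.
\end{proof}

\section{Proofs of the claims.}

\begin{proof}[Proof of Claim~\ref{claim:correction}]
Put $X=\hatm(\vecp)-c$ and $\nu=E[X]$. Then $X\ge s$ and
$\nu\ge m_0+\kappa-c\ge m_0$. Since $\hatm$ has influence at most $c$,
\[
a_i^+\le q/X,\qquad |C_i|\le qc/X^2.
\]
A function of $m$ independent variables with influence at most $c$ has variance at
most $mc^2/4=\sigma^2$ [Boucheron, Lugosi and Massart (2013), Corollary~3.2].
Hence
\[
E\frac1X=\frac1\nu+E\frac{(X-\nu)^2}{X\nu^2}\le\frac1\nu+\frac{\sigma^2}{s\nu^2},
\qquad
\Bigl\|\frac1X\Bigr\|_2\le\frac1\nu+\Bigl\|\frac{\nu-X}{X\nu}\Bigr\|_2
\le\frac\theta\nu.
\]
The second inequality gives $A\le qm_0\theta/\nu$ and $D\le qm_0c\theta^2/\nu^2$.
Use these in the last two terms of $A+\sqrt{2AD}+D/3$, and use the first
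inequality in the leading term. Since $m_0\le\min(\nu,m)$,
Theorem~\ref{thm:main} yields
\[
\FDR\le\frac{qm_0}\nu\biggl(1+\frac{\sigma^2}{s\nu}+\sqrt{\frac{2c\theta^3}\nu}
+\frac{c\theta^2}{3\nu}\biggr)\le\frac q\nu\,(m_0+\kappa-c)\le q.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:fourier}]
From $E\cos(yZ_i)=e^{-y^2/2}\cos(y\mu_i)$ we get
\[
E[g_t(Z_i)]=\int_{-1}^1(1-|x|)\cos(t\mu_ix)\,dx
=\frac{2(1-\cos t\mu_i)}{(t\mu_i)^2}\ge0,
\]
with the value $1$ when $t\mu_i=0$. So $E[\hatm']\ge m_0$, and
Claim~\ref{claim:correction} gives control.

(a) We have $0\le E[\hatm']-m_0\le4m/(t\mu)^2=o(m)$. The standard deviation of
$\hatm'$ and the constants $s$ and $\kappa$ are $O(m^{3/4})$. Hence
$\hatm/m_0\to1$ in probability.

Let $b=(1-\eps)q/m_0$, so that $mb\le1$ for large $m$. With the constant slope
$b$, a null hypothesis $i$ is rejected exactly when $p_i\le br(b)$, in the
notation of Lemma~\ref{lem:round}, and then $R=r(b)$. That procedure therefore has
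FDR equal to $m_0b=(1-\eps)q$. The procedure with slope $\min(a,b)$ agrees with it
with probability tending to one, and is contained in the Fourier procedure. By
Theorem~\ref{thm:monotone}(a), $\liminf\FDR\ge(1-\eps)q$ for every $\eps>0$.

(b) Each alternative $p$-value can be generated by drawing it from the uniform law
with probability $\eta=e^{-\mu^2/2}$, and from another law otherwise. Condition on
which alternatives are drawn from the uniform law. Their number $K$ is binomial
with parameters $m_1$ and $\eta$. Replacing the other alternatives by $0$ can only
increase $a_i^+=q/\hatm(\vecp_{i\to0})$. By symmetry and the classical criterion
with $m_0+K$ nulls, the conditional mean of $a_i^+$ is at most $q/(m_0+K)$. Thus
$\FDR\le A\le qE[m_0/(m_0+K)]$, and the law of large numbers completes the proof.
\end{proof}

\section{Proofs of the monotonicity theorems.}

\begin{proof}[Proof of Theorem~\ref{thm:monotone}]
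Let $\cR_1$ contain $V_1$ nulls and $S_1$ alternatives, and let
$\cR_2\setminus\cR_1$ contain $V'$ nulls and $S'$ alternatives. If $R_1\ge1$,
\[
\frac{V_2}{R_2}-\frac{V_1}{R_1}=\frac{V'S_1-V_1S'}{R_1R_2}.
\]
If $R_1=0$, the difference $V_2/R_2^+-V_1/R_1^+$ is nonnegative. Put
\[
\varphi_{ij}(\vecp)=\frac{\one\{i\in\cR_1,\ j\in\cR_2\setminus\cR_1\}}{R_1^+R_2^+}.
\]
Both procedures commute with permutations, so
$\varphi_{ji}(\vecp)=\varphi_{ij}(\vecp^{\,ij})$. Consequently
\begin{equation}\label{eq:pairs}
\FDR_2-\FDR_1\ge\sum_{i\in\cH_0}\sum_{j\in\cH_1}
E\bigl[\varphi_{ij}(\vecp^{\,ij})-\varphi_{ij}(\vecp)\bigr].
\end{equation}

(a) The function $\varphi_{ij}$ is nonnegative and vanishes unless $p_i<p_j$. By
(O), every term of (\ref{eq:pairs}) is nonnegative.

(b) Fix $i$, $j$ and the other $p$-values. Write $\varphi(x,y)$ for the value of
$\varphi_{ij}$ at $(p_i,p_j)=(x,y)$, and $F$ for $F_j$. If $\varphi(x,y)>0$, then
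both procedures reject $i$, and by stability lowering $x$ changes neither
rejection set. So $\varphi(\cdot,y)$ equals a constant $c(y)\ge0$ on an interval
with endpoints $0$ and $s(y)\le y$, and vanishes elsewhere.

For $0<x<y$ the assumption gives $F(y)-F(x)\le(y-x)F(x)/x$. Hence on $(0,1]$ the
function $F$ is locally Lipschitz, with a density $f(y)\le F(y)/y$. When $s(y)>0$
it follows that $s(y)f(y)\le F(s(y))$. Therefore
\[
\iint\varphi\,dx\,dF(y)=\int_{\{s>0\}}c(y)s(y)f(y)\,dy
\le\int_{\{s>0\}}c(y)F(s(y))\,dy\le\iint\varphi\,dF(x)\,dy.
\]
Again every term of (\ref{eq:pairs}) is nonnegative.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
Sufficiency follows from Theorem~\ref{thm:monotone}. We prove necessity.

(a) Let $T=\{(x,y):x<y,\ f(x)<f(y)\}$. If $T$ is a null set, the average of $f$
over any interval is at least its average over any later interval. Then $F$ is
concave, and $f$ has a nonincreasing version. Suppose that $T$ has positive
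measure. Let $\cR_1$ reject the $p$-values that are at most $p_{(1)}$. Let $\cR_2$
reject those that are at most $p_{(2)}$ if $(p_{(1)},p_{(2)})\in T$, and agree
with $\cR_1$ otherwise. Ties have probability zero, so
\[
\FDR_2-\FDR_1=\frac{m_0m_1}2\iint_T\bigl(f(x)-f(y)\bigr)(1-y)^{m_0-1}
\bigl(1-F(y)\bigr)^{m_1-1}\,dx\,dy.
\]
This is negative, since $F(y)<1$ for almost every $y$ with $f(y)>0$.

(b) The function $F(t)/t$ is locally absolutely continuous on $(0,1]$. If it is
not nonincreasing, then $tf(t)>F(t)$ on a set of positive measure. Also $F>0$
almost everywhere on $\{f>0\}$. So there is $s\in(0,1)$ with $F'(s)=f(s)$ and
$sf(s)>F(s)>0$.

Compare the step-up procedures with critical values $(s,\ldots,s,s)$ and
$(s,\ldots,s,s+\eps)$. Outside an event of probability $O(\eps^2)$, they differ
only when one $p$-value lies in $(s,s+\eps]$ and all the others lie in $[0,s]$.
Passing to the second procedure then raises $V/R$ by $m_1/\{m(m-1)\}$ if that
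$p$-value is null, and lowers it by $m_0/\{m(m-1)\}$ otherwise. Thus
\[
\FDR_2-\FDR_1=\frac{m_0m_1}{m(m-1)}\,s^{m_0-1}F(s)^{m_1-1}
\bigl(F(s)-sf(s)\bigr)\eps+o(\eps),
\]
which is negative for small $\eps$.
\end{proof}

\section{Proof of the sharpness theorem.}

By a diagonal argument it suffices to treat $0<\delta<1$. Let
$\tau=\log\Lambda(\delta)\in(0,1)$, so that $\delta=1-(1-\tau)e^\tau$.

\medskip\noindent\emph{The distribution.}
Fix integers $k,L\ge1$ and $d\ge2$, and put $\rho=1+\tau/k$. For $0\le j\le L$
define
\[
d_j=d^{\,j+1},\qquad n_j=\sum_{l\le j}d_l,\qquad b_j=b_0\rho^j,\qquad
t_j=\sum_{l\le j}d_lb_l,
\]
where $b_0$ is chosen so that $t_L=1$. Note that $t_j\le n_jb_j$ and
$n_{j-1}\le n_j/d$. Let $I_0=[0,t_0]$ and $I_j=(t_{j-1},t_j]$. For a vector $x$,
let $N_x(t)$ be the number of its coordinates in $[0,t]$.

Take $m=n_L+1$ hypotheses. The only null $p$-value, $p_1$, is uniform. The vector
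$y$ of alternatives is independent of $p_1$ and uniformly distributed on
\[
W=\{y\in[0,1]^{m-1}:\ N_y(t_j)\ge n_j\text{ for }0\le j<L\}.
\]
The set $W$ is symmetric and is preserved by lowering a coordinate. Hence (I) and
(O) hold.

\medskip\noindent\emph{The estimator.}
Call $j\in\{1,\ldots,L\}$ a \emph{mark} of $x$ if $N_x(t_{j-1})=n_{j-1}$, and
count $0$ as a mark of every $x$. Call a mark \emph{reachable} if all gaps between
consecutive marks up to it are at most $k$. Let $J(x)$ be the largest reachable
mark. We use the symmetric slope $a(\vecp)=b_{J(\vecp)}$, that is,
$\hatm=q/b_{J(\vecp)}$.

\medskip\noindent\emph{Step 1: the marks of $y$.}
Let $e_j=N_y(t_j)-n_j\ge0$ for $0\le j<L$, and $e_{-1}=e_L=0$. Then $I_j$ contains
$l_j=d_j+e_j-e_{j-1}$ coordinates of $y$. The probability of a given
$(e_0,\ldots,e_{L-1})$ is proportional to $\prod_j(d_jb_j)^{l_j}/l_j!$, and hence
to
\[
\rho^{-(e_0+\cdots+e_{L-1})}\prod_{j=0}^L\frac{d_j^{\,l_j-d_j}\,d_j!}{l_j!},
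\]
where a factor with $l_j<0$ is read as $0$. Each factor of the product is the
ratio of a Poisson$(d_j)$ probability to the probability at the mode. It is at
most $1$, and tends to $1$ as $d\to\infty$. By dominated convergence, the $e_j$
become independent geometric variables with $\Pr(e_j=0)=1-1/\rho$. In the limit,
therefore, the indices $1,\ldots,L$ are marks of $y$ independently, each with
probability $1-1/\rho$.

Let $v_j$ be the limiting probability that $j$ is a reachable mark. It does not
depend on $L\ge j$. In an infinite sequence of such independent marks, a gap
equals $l$ with probability $(\rho-1)\rho^{-l}$. Summing over the number $n$ of
gaps gives
\begin{equation}\label{eq:renewal}
\sum_{j\ge0}v_j\rho^j
=\sum_{n\ge0}\Bigl(\sum_{l=1}^k\rho^l(\rho-1)\rho^{-l}\Bigr)^n
=\sum_{n\ge0}\tau^n=\frac1{1-\tau}.
\end{equation}

\medskip\noindent\emph{Step 2: the values of $A$ and $D$.}
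If $p_1\in I_l$, the marks of $\vecp$ are the marks of $y$ that are at most $l$.
So $a_1(u)$ is nondecreasing in $u$, from $b_0$ to $b_{J(y)}$. This gives
$A=E[b_{J(y)}]$ and $D=A-b_0$. Now $J(y)=j$ means that $j$ is reachable and that
the next $\min(k,L-j)$ indices are not marks. Hence
\begin{equation}\label{eq:limA}
\lim_{d\to\infty}\frac A{b_0}=\sum_{j=0}^Lv_j\rho^{\,j-\min(k,L-j)}.
\end{equation}

\medskip\noindent\emph{Step 3: a lower bound on the FDR.}
By the symmetry of $W$ and of the procedure,
\begin{equation}\label{eq:sym}
\FDR=\frac1{m|W|}\int_{[0,1]^m}
\frac{\#\{i\in\cR(x):x_{-i}\in W\}}{R^+(x)}\,dx.
\end{equation}
Let $Q$ be the set of $x\in[0,1]^m$ such that $N_x(t_j)\ge n_j$ for all $j$ and
every mark of $x$ is reachable. Take $x\in Q$ and write $J=J(x)$. Since
$x_{(n_J)}\le t_J\le n_Jb_J$, we have $R(x)\ge n_J$.

Since $J$ is the largest mark, $N_x(t_j)\ge n_j+1$ for $J\le j<L$. If $J=0$, this
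shows that $x_{-i}\in W$ for every $i$. If $J\ge1$, it shows that $x_{-i}\in W$
whenever $x_i>t_{J-1}$, which excludes exactly $n_{J-1}$ indices. In both cases
the integrand of (\ref{eq:sym}) is at least $1-1/d$.

The set $Q$ contains every $(u,y)$ such that $u\in I_L$, $y\in W$ and all marks of
$y$ are reachable. Therefore
\[
\FDR\ge\Bigl(1-\frac1d\Bigr)\frac{d_Lb_L}m\,
\Pr(\text{all marks of $y$ are reachable}).
\]
As $d\to\infty$ we have $d_L/m\to1$, and the probability tends to
$\sum_{j\le L}v_j\rho^{-(L-j)}$. Thus
\begin{equation}\label{eq:limF}
\liminf_{d\to\infty}\frac{\FDR}{b_0}\ge\sum_{j=0}^Lv_j\rho^j.
\end{equation}

\medskip\noindent\emph{Step 4: passing to the limit.}
Let $L\to\infty$. By (\ref{eq:renewal}) and dominated convergence, the right sides
of (\ref{eq:limA}) and (\ref{eq:limF}) tend to $\rho^{-k}/(1-\tau)$ and
$1/(1-\tau)$. Then let $k\to\infty$, so that $\rho^k\to e^\tau$. Along a diagonal
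sequence,
\[
\frac DA=1-\frac{b_0}A\to1-(1-\tau)e^\tau=\delta,\qquad
\liminf\frac{\FDR}A\ge e^\tau=\Lambda(\delta).
\]
Theorem~\ref{thm:main} and the continuity of $\Lambda$ give the matching upper
limit. This proves Theorem~\ref{thm:sharp}.\qed

\section*{References}
\begingroup\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\item Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate:
A practical and powerful approach to multiple testing. \emph{J. Roy. Statist. Soc.
Ser. B} \textbf{57} 289--300.
\item Benjamini, Y., Krieger, A. M. and Yekutieli, D. (2006). Adaptive linear
step-up procedures that control the false discovery rate. \emph{Biometrika}
\textbf{93} 491--507.
\item Blanchard, G. and Roquain, E. (2009). Adaptive false discovery rate control
under independence and dependence. \emph{J. Mach. Learn. Res.} \textbf{10}
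2837--2871.
\item Boucheron, S., Lugosi, G. and Massart, P. (2013). \emph{Concentration
Inequalities}. Oxford Univ. Press.
\item Cao, H., Sun, W. and Kosorok, M. R. (2013). The optimal power puzzle:
Scrutiny of the monotone likelihood ratio assumption in multiple testing.
\emph{Biometrika} \textbf{100} 495--502.
\item Chen, X. (2014). Consistent estimation of the proportion of false nulls and
FDR for adaptive multiple testing Normal means under weak dependence.
arXiv:1410.4275.
\item Chrobak, M., Kenyon, C., Noga, J. and Young, N. E. (2008). Incremental
medians via online bidding. \emph{Algorithmica} \textbf{50} 455--478.
\item Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery
rate control under dependence. \emph{Ann. Statist.} \textbf{50} 3091--3118.
\item Gao, Z. (2026). Discovery-targeted false discovery rate control.
arXiv:2611.30031.
\item Gao, Z. and Roquain, E. (2026). On min-Storey estimators for multiple
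testing and conformal novelty detection. arXiv:2603.17984.
\item Genovese, C. and Wasserman, L. (2004). A stochastic process approach to
false discovery control. \emph{Ann. Statist.} \textbf{32} 1035--1061.
\item Heesen, P. and Janssen, A. (2016). Dynamic adaptive multiple tests with
finite sample FDR control. \emph{J. Statist. Plann. Inference} \textbf{168}
38--51.
\item Hollander, M., Proschan, F. and Sethuraman, J. (1977). Functions decreasing
in transposition and their applications in ranking problems. \emph{Ann. Statist.}
\textbf{5} 722--733.
\item Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform
improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.
\item Jin, J. (2008). Proportion of non-zero normal means: Universal oracle
equivalences and uniformly consistent estimators. \emph{J. Roy. Statist. Soc.
Ser. B} \textbf{70} 461--493.
\item Meah, I. and D\"ohler, S. (2026). Improved null proportion estimators for
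multiple discrete tests with plug-in FDR control. arXiv:2307.13557.
\item Pounds, S. and Cheng, C. (2006). Robust estimation of the false discovery
rate. \emph{Bioinformatics} \textbf{22} 1979--1987.
\item Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and
maximin procedures for multiple testing problems. \emph{J. Roy. Statist. Soc.
Ser. B} \textbf{84} 1105--1128.
\item Sarkar, S. K. (2008). On methods controlling the false discovery rate.
\emph{Sankhy\=a Ser. A} \textbf{70} 135--168.
\item Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of
significance. \emph{Biometrika} \textbf{73} 751--754.
\item Storey, J. D. (2002). A direct approach to false discovery rates.
\emph{J. Roy. Statist. Soc. Ser. B} \textbf{64} 479--498.
\item Storey, J. D., Taylor, J. E. and Siegmund, D. (2004). Strong control,
conservative point estimation and simultaneous conservative consistency of false
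discovery rates: A unified approach. \emph{J. Roy. Statist. Soc. Ser. B}
\textbf{66} 187--205.
\item Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.
\item Xiang, D., Soloff, J. A. and Fithian, W. (2025). A frequentist local false
discovery rate. arXiv:2502.16005.
\item Zeisel, A., Zuk, O. and Domany, E. (2011). FDR control with adaptive
procedures and FDR monotonicity. \emph{Ann. Appl. Statist.} \textbf{5} 943--968.
\end{list}
\endgroup

\end{document}
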